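\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\sz}[1]{\langle #1\rangle}

\begin{document}

\title{A Sharp $7/4$ Smoothness Threshold for RISE Tracking from Most Initial States in Nonlinear Systems with Diagonal Input Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllers based on the robust integral of the sign of the error (RISE) are known to track asymptotically when the disturbance has two bounded derivatives. We determine how far this requirement can be lowered. The plants are uncertain multivariable nonlinear systems with $C^2$ data and a diagonal input gain that has known signs and does not depend on the highest state derivative. Smoothness is measured in mean square over unit time intervals. If the disturbance, including the part due to the reference, has more than $7/4$ derivatives, then the unmodified RISE law with large gains tracks exponentially. This holds on an arbitrarily large set of initial plant and integrator states, apart from a fraction that is $O(\beta^{-2})$ in the signum gain $\beta$. Below $7/4$, for a scalar integrator and any gains, an arbitrarily small disturbance can prevent convergence from almost every initial state. Convergence without an exceptional set holds in a Zygmund class of order two, which is also sharp. The exponent $7/4$ itself and non--diagonal gains are not settled.
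\end{abstract}

\section{Introduction}

RISE control adds the integral of a signum term to a linear feedback, and obtains asymptotic tracking with a continuous input and no plant model. In \cite{Xian}, Xian \textit{et al.} proved semi--global asymptotic tracking for multi--input multi--output (MIMO) systems with a positive definite input gain. Neural network feedforward terms were added in \cite{Patre}. Exponential convergence was established in \cite{Patil}, and recently under output feedback in \cite{OFB}. These analyses differentiate the disturbance once to form the error system, and once more to construct the Lyapunov function. Their gain conditions therefore contain a bound on its second derivative.

Bidikli \textit{et al.} \cite{Bidikli}, following Stepanyan and Kurdila \cite{Stepanyan}, replaced the second differentiation by the inequality $\int|\dot e|\le\gamma_1+\gamma_2\int|e|+|e|$, stated for bounded $e$ and $\dot e$. With it, one bounded derivative would be enough. However, $\gamma_1$ and $\gamma_2$ cannot be chosen independently of the time horizon. For $e=\sin(t^2)/t$, $t\ge1$, the left side grows linearly and the right side logarithmically. The question behind that approach thus remains: how much smoothness does RISE need? The super--twisting algorithm \cite{Levant} needs only one derivative, but it uses a square root where RISE uses a linear term.

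We study this question for systems of the form
\begin{equation}
x^{(n)}=h(X)+g(X)\tau+d(t) \label{model}
\end{equation}
where $x,\tau,d\in\mathbb{R}^m$ and $X=(x,\dot x,\dots,x^{(n-1)})$. The uncertain drift $h$ may couple all channels. The uncertain gain $g$ is diagonal and independent of $x^{(n-1)}$, so the coupled gains of \cite{Xian} and \cite{Bidikli} are not covered.

The main result is that the critical number of derivatives, measured in mean square, is $7/4$. Above this value, RISE with large gains rejects \emph{every} disturbance from all but a small fraction of initial states (Theorem \ref{T2}). Below it, for any gains, some disturbance defeats RISE from \emph{almost every} initial state, already for $\dot x=\tau+d$ (Theorem \ref{T3}). If no exceptional initial state is allowed, the sharp class is a Zygmund class, which still contains disturbances that are nowhere twice differentiable (Theorem \ref{T1}).

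Near zero error, each RISE channel is a lightly damped oscillator whose frequency grows as its amplitude falls. A rough disturbance can sustain the oscillation only through resonance, and conservation of phase volume limits how many solutions can resonate. Three earlier ideas enter the proofs. Smoothing a coefficient at the scale of one oscillation comes from the theory of linear wave equations \cite{CDS}, where the Zygmund condition is due to Tarama \cite{Tarama}. Maximal Fourier estimates were used to exclude resonance at most energies of linear Schr\"odinger operators in \cite{CK}. The counterexample uses an accelerator mode of the kind known for kicked oscillators \cite{Chirikov}. In contrast to the linear problems, the frequency here is itself moved by the disturbance, and this effect determines the exponent.

Sections II and III derive the error system and the closed--loop dynamics. The results are stated in Section IV and illustrated in Section V. Section VI lists the remaining questions, and the proofs are in the appendices.

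\section{Error System Development}

We assume that $h$ and $g$ are $C^2$, that $g=\mathrm{diag}\{g_1,\dots,g_m\}$ with $g_i>0$, and that $g$ does not depend on $x^{(n-1)}$. Known negative signs can be absorbed in $\tau$. The disturbance $d$ and the reference $x_r$ are defined on $\mathbb{R}$, the signals $d$ and $x_r^{(n)}$ are Lipschitz, and
\begin{equation}
|d|,\ |\dot d|,\ |x_r^{(j)}|\le L,\qquad j=0,\dots,n+1. \label{bounds}
\end{equation}
Define
\begin{equation*}
e\triangleq x-x_r,\qquad \chi\triangleq(e,\dots,e^{(n-2)}),\qquad \sigma\triangleq e^{(n-1)}+\sum_{j=0}^{n-2}a_je^{(j)}
\end{equation*}
where $s^{n-1}+\sum_j a_js^j$ is Hurwitz. For $n=1$, $\chi$ is absent and $\sigma=e$. Differentiating \eqref{model} gives
\begin{equation}
\ddot\sigma=g\dot\tau+N+B,\qquad N\triangleq\dot d-x_r^{(n+1)},\qquad B\triangleq\frac{\partial h}{\partial X}\dot X+\dot g\tau+\sum_{j=0}^{n-2}a_je^{(j+2)}. \label{open}
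\end{equation}
After $\tau$ is eliminated by \eqref{model}, $B$ is affine in $\dot\sigma$. For bounded $(\chi,\sigma)$, its coefficients are bounded and Lipschitz in $(t,\chi,\sigma)$. All the roughness is therefore in $N$.

For $0<\theta<1$, let $\mathcal H_\theta(L)$ be the set of pairs $(d,x_r)$ that satisfy \eqref{bounds} and
\begin{equation}
\int_t^{t+1}|N(s+\delta)-N(s)|^2ds\le L^2\delta^{2\theta},\qquad t\in\mathbb{R},\ 0<\delta\le1. \label{H}
\end{equation}
This says that $d-x_r^{(n)}$ has $1+\theta$ derivatives in mean square. The Zygmund class $\mathcal Z(L)$ is defined by \eqref{bounds} and
\begin{equation}
\int_t^{t+1}|N(s+\delta)-2N(s)+N(s-\delta)|\,ds\le L\delta,\qquad t\in\mathbb{R},\ 0<\delta\le1. \label{Z}
\end{equation}

\section{Controller Formulation}

The controller is the standard RISE law
\begin{equation}
\tau(t)=\tau_0-k\left[\sigma(t)-\sigma(0)\right]-\int_0^t\left[k\alpha\sigma+\beta\,\mathrm{Sgn}(\sigma)\right]ds \label{rise}
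\end{equation}
with gains $k,\alpha,\beta>0$. Solutions are understood in the sense of Filippov. For a given $R>0$, initial states are taken from
\begin{equation*}
\mathcal B\triangleq\{(X(0),\tau_0):\ |X(0)|\le R,\ |\tau_0|\le\sqrt\beta\},
\end{equation*}
and $\mathbb P$ denotes normalized Lebesgue measure on $\mathcal B$.

In the convergence results, the plant, $a_j$, $\alpha$, $R$, $L$ and $\theta$ are fixed first. Then $k$ is taken large, and then $\beta$ is taken large in terms of $k$. The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $k$, $\beta$, the signals or the initial state. Constants $C_k$ may depend on $k$.

\subsection{The Channel Dynamics}

Fix a channel $i$, write $g$ for $g_i$, and set
\begin{equation*}
y\triangleq\sigma_i/\beta,\quad \gamma\triangleq kg/3,\quad p\triangleq\dot y+2\gamma y,\quad w\triangleq N_i/\beta,\quad b\triangleq B_i/\beta .
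\end{equation*}
From \eqref{open} and \eqref{rise},
\begin{equation}
\dot y=p-2\gamma y,\qquad \dot p=-g\sgn y-\gamma p+w+b+r \label{channel}
\end{equation}
where $r\triangleq(2\gamma^2+2\dot\gamma-k\alpha g)y$. The size of $z=(y,p)$ is measured by $\sz z\triangleq(p^2+2|y|)^{1/2}$. The set $\{\sz z\le\rho\}$ has area $4\rho^3/3$.

Let $Y\triangleq(p^2/g+2|y|)^{1/2}$. On $\mathcal B$ we have $Y(0)\le C_0\beta^{-1/2}$ in every channel, with $C_0$ independent of the gains. We say that a solution is in the \emph{working region} as long as $Y\le3C_0\beta^{-1/2}$ has held in every channel since $t=0$. There $\sigma$, and hence $X$, is bounded independently of the gains. Moreover $|\dot\sigma|\le C\sqrt\beta$ and $|\ddot\sigma|\le C\beta$. Consequently, for a constant $g_0>0$,
\begin{equation}
g_0\le g\le C,\qquad |\dot g|+|\dot b|\le C,\qquad |b|\le C\beta^{-1/2},\qquad |r|\le Ck^2|y|. \label{apriori}
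\end{equation}

\subsection{The Amplitude and the Phase}

Fix a smooth even kernel of integral one supported in $[-1,1]$. Given a scale $\rho$, let $\bar w$ be the mollification of $w$ at that scale, and put
\begin{equation*}
u_1\triangleq(w-\bar w)/\rho,\qquad u_2\triangleq\dot{\bar w},\qquad u\triangleq|u_1|+|u_2|,\qquad c\triangleq\bar w+b .
\end{equation*}
For $z\ne0$ let $a\triangleq g-c\sgn y$, $v\triangleq(p^2+2a|y|)^{1/2}$ and $\xi\triangleq p/v$. The amplitude and the phase are
\begin{equation}
A\triangleq\frac{v\,g^{1/6}}{(g^2-c^2)^{1/3}},\qquad \phi\triangleq\frac{g\sgn y+c}{4g}(1-\xi)\mod 1 . \label{AA}
\end{equation}
The phase extends continuously across $y=0$, and $A=Y(1+O(\beta^{-1/2}))$. From \eqref{channel},
\begin{equation*}
\frac{\dot v}{v}=-\gamma+\xi\frac{\rho u_1+r}{v}+\frac{\dot a}{2a}(1-\xi^2),\qquad \dot\xi=\frac{\dot p}{v}-\xi\frac{\dot v}{v}.
\end{equation*}
Hence, in the working region and while $A\asymp\rho$,
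\begin{align}
\frac{d}{dt}\log A&=-\gamma+\frac{\rho}{A}F_1u_1+F_2u_2+O(1) \label{Adot}\\
\dot\phi&=\Xi(g,c)/A+O(1+u) \label{phidot}
\end{align}
where
\begin{equation*}
F_1\triangleq\frac{\xi g^{1/6}}{(g^2-c^2)^{1/3}},\qquad F_2\triangleq\frac{2c}{3(g^2-c^2)}-\frac{(1-\xi^2)\sgn y}{2a},\qquad \Xi\triangleq\frac{(g^2-c^2)^{2/3}}{4g^{5/6}} .
\end{equation*}

\begin{remark}\label{R1}
As functions of $(\phi,g,c)$, $F_1$ and $F_2$ are Lipschitz. In $\phi$ they are polynomials on each of two arcs, so their $l$--th Fourier coefficients are $O(l^{-2})$. Both have mean zero in $\phi$. Indeed, the arcs $\pm y>0$ have lengths $(g\pm c)/2g$, and $\xi$ runs linearly over $[-1,1]$ on each.
\end{remark}

\section{Stability Analysis}

We first reduce convergence to a bound on the accumulated effect of the disturbance. We then establish this bound for all initial states in the class $\mathcal Z$, and for most initial states in $\mathcal H_\theta$ with $\theta>3/4$. Finally we show that $3/4$ cannot be lowered.

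Divide time into \emph{blocks} $[t_j,t_{j+1}]$ with $t_j=j/k$. On each block, and in each channel with $z(t_j)\neq0$, let $\rho$ be the power of two with $\rho\le\sz{z(t_j)}<2\rho$, and define
\begin{equation*}
E(t)\triangleq\log\frac{A(t)}{A(t_j)}+\int_{t_j}^t\gamma\,ds .
\end{equation*}
Let $\Lambda$ be a constant, independent of the gains, to be chosen in the proofs, and take $k\ge\Lambda$. Let $t^*\le\infty$ be the first time at which $|E|=\Lambda/k$ in some channel.

Before $t^*$ we have $|E|\le1$, so $A\asymp\rho$ with constants independent of $\Lambda$. Changing $\rho$ between blocks changes $\log A$ by $O(1/\beta)$. Therefore, for $t\le t^*$ and large gains,
\begin{equation}
\left|\log\frac{A(t)}{A(0)}+\int_0^t\gamma\,ds\right|\le2\Lambda\left(t+\frac1k\right),\qquad A(t)\le2A(0)e^{-kg_0t/4}. \label{decay}
\end{equation}
These estimates hold up to any first exit from the working region, and the second one excludes such an exit before $t^*$. If $t^*=\infty$, then $\sigma$ and $\dot\sigma$ decay exponentially. In that case $e,\dots,e^{(n)}$ decay exponentially and $\tau$ is bounded, which we call \emph{exponential tracking}.

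\begin{theorem}\label{T1}
\textbf{(All initial states)} Under the assumptions of Section II, there is $k_0$ such that for each $k\ge k_0$ and all sufficiently large $\beta$, the controller \eqref{rise} achieves exponential tracking for all $(d,x_r)\in\mathcal Z(L)$ and all solutions starting in $\mathcal B$.

Conversely, replace $L\delta$ in \eqref{Z} by a nondecreasing $\varpi(\delta)$ such that $\varpi(\delta)/\delta^2$ is nonincreasing and $\varpi(\delta)/\delta$ is unbounded. Then, for $\dot x=\tau+d$, $x_r=0$ and any gains, some admissible $d$ produces a nonzero periodic error from an initial state in $\mathcal B$. The same is true in $\mathcal H_\theta(L)$ for every $\theta<1$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App1}.
\end{IEEEproof}

For the class $\mathcal H_\theta$, fix a block, a channel and a scale $\rho$. Consider the intervals $Q$ obtained by repeated bisection of the block that have length $|Q|\le\sqrt\rho$. Let $t_Q$ be the left endpoint of $Q$, and put
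\begin{equation*}
\lambda_Q\triangleq\rho/|Q|,\qquad U_Q\triangleq\int_Qu^2ds .
\end{equation*}
By \eqref{H} and Minkowski's inequality,
\begin{equation}
\int_{t_j}^{t_{j+1}}u^2ds\le C\beta^{-2}\rho^{2\theta-2}. \label{energy}
\end{equation}

We freeze the slow quantities at $t_Q$. Let $g_*=g(t_Q)$. Let $b_*$ be the value of $b$ at $t_Q$ when the state $z$ of this channel is replaced by zero, with $\chi$ and the other channels unchanged. Let $1/\omega_*$ be the value of $A$ at $t_Q$ computed with $c_*=\bar w(t_Q)+b_*$ in place of $c$. Define
\begin{equation*}
\Theta(t)\triangleq\int_{t_Q}^t\Xi(g_*,\bar w+b_*)\,ds,\qquad
\mathcal M(\omega)\triangleq\sum_{q=1}^2\sum_{l\ne0}\frac1{|l|}\sup_{t\in Q}\left|\int_{t_Q}^tu_q\,e^{2\pi\mathrm{i}l\omega\Theta}ds\right| .
\end{equation*}
We call $Q$ \emph{resonant} if $|Q|>\rho$ and either $\mathcal M(\omega_*)>\lambda_Q/k$ or $|Q|U_Q>\lambda_Q$. For given signals, this depends only on the state at $t_Q$.

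\begin{lemma}\label{L1}
Let $(d,x_r)\in\mathcal H_\theta(L)$ with $\theta>3/4$. There is a constant $C_1$, independent of $\Lambda$ and of the (sufficiently large) gains, such that on every nonresonant $Q$,
\begin{equation*}
|E(t)-E(t_Q)|\le C_1\lambda_Q,\qquad t\in Q,\ t\le t^* .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{App2}.
\end{IEEEproof}

\begin{lemma}\label{L2}
Let $(d,x_r)\in\mathcal H_\theta(L)$. For a given block, channel, scale $\rho$ and interval $Q$,
\begin{equation*}
\mathbb P\{t_Q<t^*,\ \text{the scale is }\rho,\ Q\text{ is resonant}\}\le C_k\,e^{Ct_Q}\,\frac{|Q|U_Q}{\lambda_Q}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{App3}.
\end{IEEEproof}

\begin{theorem}\label{T2}
\textbf{(More than $7/4$ derivatives)} Under the assumptions of Section II, let $\theta>3/4$. There is $k_0$ such that, for each $k\ge k_0$, there are $\beta_0$ and $C_k$ with the following property. For every $\beta\ge\beta_0$ and every $(d,x_r)\in\mathcal H_\theta(L)$, the controller \eqref{rise} achieves exponential tracking from all initial states in $\mathcal B$ outside a set $\mathcal E$, which depends on $(d,x_r)$ and satisfies
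\begin{equation*}
\mathbb P(\mathcal E)\le C_k\beta^{-2}.
\end{equation*}
In particular, for $m\le3$ the Lebesgue measure of $\mathcal E$ tends to zero as $\beta\to\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App4}.
\end{IEEEproof}

For the converse we take $\dot x=\tau+d$ and $x_r=0$. After dividing $x$ and $d$ by $\beta$, the closed loop becomes
\begin{equation}
\ddot y=-\sgn y-k\dot y-k\alpha y+\dot d . \label{scalar}
\end{equation}
In this part $z$ denotes $(y,\dot y)$, $\sz z=(\dot y^2+2|y|)^{1/2}$, and constants may depend on the gains. The next lemma gives a short, weak disturbance that lifts a fixed fraction of all states of a given size and spreads them out.

\begin{lemma}\label{L3}
Fix $k,\alpha>0$ and $0<\nu<1/2$. There are $c_0,\delta_0,C>0$ such that, for every small $\rho$ and with $J=\lceil\rho^{-\nu}\rceil$, there is a random smooth $d$, supported in $(0,J^2\rho)$, with the following properties.
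\begin{enumerate}
\item It is a sum of at most $J$ pulses, supported in disjoint intervals of length $2\rho$, and $|d^{(j)}|\le C\rho^{1-j}/J$ for $j=0,1,2$.
\item For each initial state $z$ of \eqref{scalar} with $1.004\le\sz z/\rho\le1.008$, there is an event of probability at least $c_0$ on which the state $z'$ at time $J^2\rho$ satisfies $(1+\delta_0/2)\sz z\le\sz{z'}\le2\sz z$. Conditionally on this event, $z'$ has a density bounded by $C\sz z^{-3}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{App5}.
\end{IEEEproof}

\begin{theorem}\label{T3}
\textbf{(Fewer than $7/4$ derivatives)} Let $0<\theta<3/4$, and let $L,k,\alpha,\beta>0$ be arbitrary. There is $d\in C^\infty(\mathbb{R})$ with $(d,0)\in\mathcal H_\theta(L)$ such that, for the plant $\dot x=\tau+d$ with the controller \eqref{rise}, $x(t)$ fails to converge to zero for almost every $(x(0),\tau_0)\in\mathbb{R}^2$.
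\end{theorem}
\begin{IEEEproof}
See Appendix \ref{App6}.
\end{IEEEproof}

\begin{remark}
Theorem \ref{T2} applies in particular when $N$ is uniformly H\"older continuous with exponent $\theta>3/4$. For $\theta<1/2$, choosing $\nu>\theta$ in Appendix \ref{App6} makes the counterexample small in the $\theta$--H\"older norm of $N$ as well. For pointwise H\"older classes we therefore locate the threshold only between $3/2$ and $7/4$ derivatives.
\end{remark}

\section{An Example}

Consider any plant of Section II, a reference with $n+2$ bounded derivatives, and a disturbance whose components are
\begin{equation*}
d_s(t)=\sum_{j\ge0}2^{-sj}\cos(2^jt),\qquad 1<s\le2 .
\end{equation*}
Here $\dot d_s$ is a nowhere differentiable Weierstrass function, so no gain condition involving $\ddot d$ can be used. For $s=2$, splitting the series at $2^j\approx1/\delta$ gives \eqref{Z}. Theorem \ref{T1} then yields semi--global exponential tracking, including for the customary choice $\tau_0=0$. For $7/4<s<2$, the same splitting gives \eqref{H} with $\theta=s-1$, and Theorem \ref{T2} yields exponential tracking from all but an arbitrarily small fraction of initial states. In both cases the transient input may be of order $\sqrt\beta$.

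\section{Conclusion}

For nonlinear plants with a diagonal input gain that is independent of the highest state derivative, RISE has two smoothness thresholds. Tracking from every initial state is governed by a Zygmund condition of order two. Tracking from most initial states is governed by the mean square order $7/4$. The cases left open are the order $7/4$ itself, the exact threshold for pointwise H\"older classes, and coupled input gains, for which the fast dynamics do not split into one--dimensional oscillators.

\appendices

\section{Proof of Theorem \ref{T1}}\label{App1}

The kernel is even, so $w-\bar w$ and $\rho^2\ddot{\bar w}$ are weighted averages of second differences of $w$ with steps at most $\rho$. On a block, \eqref{bounds} and \eqref{Z} therefore give
\begin{equation*}
\int|u_1|+\rho\int|\dot u_2|+\rho\sup|u_2|\le C/\beta .
\end{equation*}
Integration by parts also gives $\rho\int u_2^2=\rho[\bar wu_2]-\rho\int\bar w\dot u_2\le C/\beta^2$.

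By Remark \ref{R1}, $G\triangleq\int_0^\phi F_2\,d\phi$ is periodic in $\phi$ and Lipschitz. Put $W\triangleq Gu_2A/\Xi$. While $|E|\le1$, we have $|W|\le C/\beta$, and \eqref{Adot} and \eqref{phidot} give
\begin{equation*}
\dot W=F_2u_2+O\big(\rho|\dot u_2|+\rho|u_2|(k+u)\big).
\end{equation*}
Integrating \eqref{Adot} over a time at most $1/k$ now yields $|E|\le C/k+C/\beta$. With $\Lambda=3C$ and $\beta\ge k$, the value $\Lambda/k$ is never reached.

The same estimate holds on an interval of length $1/k$ starting at any time $t'$ with $z(t')\ne0$, and gives $\sz{z(t)}\le C\sz{z(t')}$ there. Letting $t'$ decrease to a zero of $z$ shows that a channel starting at $z=0$ stays there. All other channels satisfy \eqref{decay} for all $t$, which proves the first part.

For the converse, let $y_\rho$ be a periodic solution of $\ddot y=-\sgn y$ with $\dot y^2+2|y|=\rho^2$. It has period $4\rho$ and mean zero. Put $d=k\beta(y_\rho+\alpha\int_0^ty_\rho)$. Then $x=\beta y_\rho$ solves the closed loop. For small $\rho$, it starts in $\mathcal B$ and \eqref{bounds} holds.

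Since $\dot y_\rho$ is a triangular wave, the left side of \eqref{Z} is at most $C'\min\{\delta^2/\rho,\rho\}$, where $C'$ depends only on the gains. This is at most $\varpi(\delta)$ whenever $\varpi(\rho)\ge C'\rho$, which holds for arbitrarily small $\rho$. Finally, $|\dot d(t+\delta)-\dot d(t)|\le C'\rho^{1-\theta}\delta^\theta$, which gives \eqref{H} for small $\rho$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{L1}}\label{App2}

Write $\lambda=\lambda_Q$. Since $|Q|\le\sqrt\rho$, we have $|Q|\le\lambda$. By \eqref{energy},
\begin{equation}
\int_Qu\le(|Q|U_Q)^{1/2}\le C\beta^{-1}\rho^{\theta-3/4}\le1/k . \label{smallu}
\end{equation}
If $|Q|\le\rho$, then $\lambda\ge1$ and the claim follows from \eqref{Adot} and \eqref{smallu}.

Let $|Q|>\rho$, and suppose that $|E-E(t_Q)|\le k\lambda$ on $[t_Q,t]$. We show that this implies $|E(t)-E(t_Q)|\le C_1\lambda$. For $k>C_1$ the lemma then follows by continuity.

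The form of $B$ gives $|b(t_Q)-b_*|\le C(\rho+\sqrt\beta\rho^2)\le C\rho$. Hence, on $[t_Q,t]$,
\begin{equation*}
|g-g_*|+|b-b_*|\le C\lambda,\qquad |1/A-\omega_*|\le Ck\lambda/\rho .
\end{equation*}
By \eqref{phidot} and \eqref{smallu}, the phase error $\tilde\phi\triangleq\phi-\omega_*\Theta$ therefore has total variation at most $Ck\lambda|Q|/\rho+C\le Ck$.

In \eqref{Adot}, replace $1/A$ by $\omega_*$, and replace the parameters $(g,c)$ of $F_1$ and $F_2$ by $(g_*,c_*)$. This changes the integral by at most
\begin{equation*}
C\Big(k\lambda+\int_Qu\Big)\int_Qu\le C\lambda+C|Q|U_Q\le C\lambda .
\end{equation*}
Now expand the frozen functions in Fourier series. By Remark \ref{R1} there is no constant term. Integration by parts gives
\begin{equation*}
\left|\int_{t_Q}^tu_q\,e^{2\pi\mathrm{i}l\omega_*\Theta}e^{2\pi\mathrm{i}l\tilde\phi}ds\right|\le Ck|l|\,\sup_{t'\in Q}\left|\int_{t_Q}^{t'}u_q\,e^{2\pi\mathrm{i}l\omega_*\Theta}ds\right| .
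\end{equation*}
The Fourier coefficients are $O(l^{-2})$, so these terms sum to at most $Ck\mathcal M(\omega_*)\le C\lambda$. The term $O(1)$ in \eqref{Adot} contributes at most $C|Q|\le C\lambda$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{L2}}\label{App3}

We first bound the density of the state at time $t=t_Q$. Discard the null set of initial states for which some channel starts at $z=0$. Before $t^*$, all crossings of the surfaces $\sigma_j=0$ are then transversal, so the flow is injective and locally bi--Lipschitz. The vector field jumps only in the $\tau$ directions, which are tangent to these surfaces. Crossings therefore do not change volume. Between crossings, the divergence in the variables $(X,\tau)$ is $-k\sum_jg_j+O(1)$.

In the variables $(\chi,z_1,\dots,z_m)$, the measure $\mathbb P$ has density at most $C\beta^{3m/2}$. By \eqref{decay} and $A_j(0)\le C\beta^{-1/2}$,
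\begin{equation*}
\beta^{3/2}\exp\Big(k\int_0^tg_j\,ds\Big)\le Ce^{Ct}\min\{\sz{z_j(t)}^{-3},\ \beta^{3/2}e^{Ckt}\}.
\end{equation*}
By Liouville's formula, the law of the state at time $t$, restricted to $\{t<t^*\}$, has density at most
\begin{equation}
Ce^{Ct}\prod_{j=1}^m\min\{\sz{z_j}^{-3},\ \beta^{3/2}e^{Ckt}\}. \label{density}
\end{equation}
It is supported where $|\chi|\le C$ and $\sz{z_j}\le C\beta^{-1/2}$. On this set each factor of the product has integral at most $C(1+kt)\le C_ke^t$.

Now fix $\chi$ and all channels except the given one. This fixes $g_*$, $b_*$ and the function $\mathcal M$. The Carleson--Hunt theorem \cite{Grafakos} states that
\begin{equation*}
\int_{\mathbb{R}}\sup_{s_1<s_2}\left|\int_{s_1}^{s_2}f(s)e^{2\pi\mathrm{i}\omega s}ds\right|^2d\omega\le C\int_{\mathbb{R}}|f|^2ds,\qquad f\in L^2(\mathbb{R}).
\end{equation*}
We apply it with $\Theta$ as the integration variable, noting that $\dot\Theta\asymp1$. The $l$--th term of $\mathcal M$ then has $L^2(d\omega)$ norm at most $C|l|^{-3/2}U_Q^{1/2}$. Hence $\int\mathcal M^2d\omega\le CU_Q$.

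By homogeneity, the area of $\{z:1/\omega_*\le s\}$ is a bounded constant times $s^3$. On $\{\sz z\asymp\rho\}$, the image of $\sz z^{-3}dz$ under $z\mapsto\omega_*$ is thus at most $C\rho\,d\omega$. By Chebyshev's inequality, the set where $\mathcal M(\omega_*)>\lambda_Q/k$ has $\sz z^{-3}dz$ measure at most
\begin{equation*}
Ck^2\rho\,U_Q/\lambda_Q^2=Ck^2|Q|U_Q/\lambda_Q .
\end{equation*}
If $|Q|U_Q>\lambda_Q$, the same bound holds for all of $\{\sz z\asymp\rho\}$. Integrating \eqref{density} over the remaining variables completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T2}}\label{App4}

Take $\Lambda=8C_1$. By \eqref{decay}, it suffices to bound $\mathbb P\{t^*<\infty\}$. Suppose that $t^*\in(t_j,t_{j+1}]$, and consider a channel in which $|E(t^*)|=\Lambda/k$.

The longest intervals $Q$ have a common length in $(\sqrt\rho/2,\sqrt\rho]$, so their values $\lambda_Q$ sum to at most $4/k$. Start with those that begin before $t^*$. Bisect each resonant one, keep the halves that begin before $t^*$, and repeat. The process ends, since intervals with $|Q|\le\rho$ are not resonant. It produces a cover of $[t_j,t^*]$ by nonresonant intervals. The two halves of a resonant $Q$ have $\lambda$ values with sum $4\lambda_Q$. Lemma \ref{L1} therefore gives
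\begin{equation*}
\frac{8C_1}{k}\le\frac{4C_1}{k}+4C_1\sum_{Q\text{ resonant},\ t_Q<t^*}\lambda_Q .
\end{equation*}
The last sum is thus at least $1/k$.

For a fixed scale $\rho$, the intervals of each generation are disjoint and their lengths halve from one generation to the next. By \eqref{energy},
\begin{equation*}
\sum_Q|Q|U_Q\le2\sqrt\rho\int_{t_j}^{t_{j+1}}u^2ds\le C\beta^{-2}\rho^{2\theta-3/2}.
\end{equation*}
By \eqref{decay}, only powers of two with $\rho\le Ce^{-kg_0t_j/4}$ can occur. Markov's inequality and Lemma \ref{L2}, summed over blocks, channels and scales, now give
\begin{equation*}
\mathbb P\{t^*<\infty\}\le C_k\beta^{-2}\sum_{j\ge0}\exp\Big(\Big[C-\Big(2\theta-\frac32\Big)\frac{kg_0}{4}\Big]t_j\Big).
\end{equation*}
Since $\theta>3/4$ and $C$ does not depend on $k$, the series converges for large $k$. The last assertion follows because $\mathcal B$ has volume $O(\beta^{m/2})$. \hfill$\blacksquare$

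\section{Proof of Lemma \ref{L3}}\label{App5}

Throughout, $\rho\to0$, so that $J\to\infty$ and $J^2\rho\to0$. A solution of \eqref{scalar} with $d=0$ is called \emph{free}. Along small free solutions, $\frac{d}{dt}\log\sz z=O(1)$.

\subsection*{Free Motion:}
A free solution that crosses $y=0$ with small speed $v$ returns after a time $H(v)$ with speed $P(v)$. Rescaling $t$ by $v$ and $y$ by $v^2$ shows that both functions are smooth up to $v=0$, with
\begin{equation*}
H(v)=2v+O(v^2),\qquad P(v)=v-\kappa v^2+O(v^3),\qquad \kappa=2k/3 .
\end{equation*}
Let $\mathcal T_l\triangleq\sum_{i<l}H\circ P^i$ be the duration of $l$ such swings. For $v\asymp\rho$ and $l\le2J$, iteration gives
\begin{equation}
\begin{aligned}
P^l(v)&=v-\kappa lv^2+O(\rho/J^2), & \mathcal T_l(v)&=2lv+O(\rho),\\
\mathcal T_l'(v)&=2l+O(1), & \mathcal T_l(v)-\mathcal T_{l-1}(v)&=2v+O(\rho/J).
\end{aligned}\label{free}
\end{equation}

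\subsection*{One Pulse:}
Fix a smooth even $\psi$, supported in $[-1,1]$ and equal to one on $[-3/4,3/4]$. Fix also nonzero smooth $\psi_\pm\ge0$ supported in $\pm[0.8,1]$. A pulse centered at $\bar t$ is
\begin{equation*}
d(t)=\rho\,(\epsilon_0\psi+\epsilon_-\psi_-+\epsilon_+\psi_+)\big((t-\bar t)/\rho\big),\qquad |\epsilon|=O(1/J).
\end{equation*}
Suppose that the incoming free solution crosses zero downward at time $\bar t+s$ with speed $v$, where $|s|\le3\rho/4$ and $0.9\le v/\rho\le1.1$. This is its only crossing during the pulse. After the pulse the solution is again free. Let $(\hat s,\hat v)$ be the corresponding crossing data of this new free solution. Then
\begin{equation}
\hat s-s=\frac{D_-+D_+}{v}+O(\rho/J^2),\qquad \hat v-v=\frac{D_--D_+}{v}+O(\rho/J^2) \label{pulse}
\end{equation}
where $D_-$ and $D_+$ are the integrals of $d$ before and after $\bar t+s$. The remainders have $\epsilon$--derivatives $O(\rho/J)$.

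To see this, rescale $t$ by $\rho$ and $y$ by $\rho^2$. By transversality, the rescaled outgoing data are smooth functions of the incoming data, $\epsilon$ and $\rho$, up to $\rho=0$. They equal the incoming data when $\epsilon=0$. It thus suffices to compute the term linear in $\epsilon$ for $k=0$. In that case $\frac{d}{dt}(\dot y-d)=-\sgn y$, so the pulse translates $y$ by $D_-$ before the crossing and by $D_+$ after it. This gives \eqref{pulse}.

For an upward crossing the same formulas hold with $-d$ in place of $d$. The pulse $-\eta\psi$ has $D_--D_+=-2\eta s$, which is exactly linear in $s$.

\subsection*{Acceleration:}
Put $\eta=3\rho/(4J)$. Choose $t_0\in[2\rho,8\rho]$ and $T\in[2J\rho,2J\rho+6\rho]$ independently and uniformly. For $i=0,1,\dots$, apply the pulse $-(-1)^{i(i-1)/2}\eta\psi$ centered at $t_0+iT$.

We follow solutions that cross downward during pulse $0$ and make $l_i=l_0-i$ swings between pulses $i$ and $i+1$, with $l_0$ even. The signs of the pulses then match the directions of the crossings. Let $(s_i,v_i)$ be the incoming data at pulse $i$, and put $\Delta_i\triangleq\mathcal T_{l_i}(\hat v_i)-T$. While \eqref{pulse} applies and $\Delta_i=O(\rho)$, we have $2l_i\hat v_i=T+O(\rho)$. Equations \eqref{free} and \eqref{pulse} then give
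\begin{align}
\hat v_{i+1}-\hat v_i&=-2\eta s_{i+1}/\hat v_i-\kappa l_i\hat v_i^2+O(\rho/J^2) \label{vstep}\\
s_{i+1}&=s_i+\Delta_i+O(\rho/J) \label{sstep}\\
\Delta_{i+1}&=\Delta_i-2\hat v_i+2l_i(\hat v_{i+1}-\hat v_i)+O(\rho/J)\notag\\
&=\Delta_i-K_i(s_{i+1}-s_i^*)+O(\rho/J) \label{Dstep}
\end{align}
where $K_i\triangleq2\eta T/\hat v_i^2$ and $s_i^*\triangleq-(2\hat v_i+\kappa T^2/2)/K_i$. For $\rho\le\hat v_i\le1.02\rho$ and small $\rho$,
\begin{equation*}
2.87\le K_i\le3.01,\qquad s_i^*=-\tfrac23\hat v_i^3/\rho^2+o(\rho)\in[-0.71\rho,-0.665\rho].
\end{equation*}

The linear map $(\tilde s,\Delta)\mapsto(\tilde s+\Delta,\ \Delta-K(\tilde s+\Delta))$ preserves the positive definite form
\begin{equation*}
V^2\triangleq K\tilde s^2+K\tilde s\Delta+\Delta^2\ge0.74\max\{\tilde s^2,(\tilde s+\Delta)^2\}.
\end{equation*}
Let $V_i$ be the value of $V$ at $K=K_i$, $\tilde s=s_i-s_i^*$ and $\Delta=\Delta_i$. Suppose that $V_i\le0.02\rho$ and $\rho\le\hat v_i\le1.02\rho$. Then \eqref{sstep} gives $s_{i+1}\in[-0.735\rho,-0.64\rho]$, so \eqref{pulse} applies to the next pulse. By \eqref{vstep},
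\begin{equation}
0.9\rho/J\le\hat v_{i+1}-\hat v_i\le1.2\rho/J . \label{gain}
\end{equation}
In particular, $K_i$ and $s_i^*/\rho$ change by $O(1/J)$ in one step, and hence $V_{i+1}\le V_i+C\rho/J$. Choose $\delta_0\le0.004$ with $2C\delta_0\le0.01$. By induction, these estimates hold for all $i\le2\delta_0J$ provided that $V_0\le0.01\rho$.

This last condition has probability at least some $c_0>0$. Indeed, downward crossings are spaced by $4\sz z+o(\rho)$, so with probability bounded below $t_0$ satisfies $|s_0+\frac23\sz z^3/\rho^2|\le0.002\rho$. The numbers $\mathcal T_l(\hat v_0)$ with $l$ even have the same spacing. Given $t_0$, we thus have $|\Delta_0|\le0.002\rho$ for some even $l_0$ with probability bounded below. These two conditions imply $V_0\le0.01\rho$, and they define the event in the lemma.

\subsection*{Spreading:}
Choose an integer $M\in[\delta_0J,2\delta_0J]$ and numbers $\zeta\in[0,0.001]$, $\zeta_\pm\in[0,1]$, all uniformly and independently. Multiply pulse $M$ by $1+\zeta$. Replace pulse $M+1$ by the pulse with $\epsilon_0=0$ and $\epsilon_\pm=\zeta_\pm/J$, and omit all later pulses. Property 1 is then clear, and \eqref{gain} gives the bounds on $\sz{z'}$.

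To bound the density, fix $(t_0,T)$ in the event, and first fix $M$. By \eqref{free} and \eqref{pulse}, the factor $1+\zeta$ shifts $s_{M+1}$ by $-K_Ms_M\zeta+O(\rho/J)$. So $|s_{M+1}|\le3\rho/4$ still holds, and $s_{M+1}$ lies in any given interval of length $O(\rho/J)$ with probability $O(1/J)$.

Given $\zeta$, \eqref{pulse} shows that $(\hat s_{M+1},\hat v_{M+1})$ has density $O(J^2/\rho^2)$, supported within $O(\rho/J)$ of $(s_{M+1},v_{M+1})$. After averaging over $\zeta$, its density is $O(J/\rho^2)$. The map from these crossing data to $z'$ is injective, with Jacobian $\hat v_{M+1}(1+o(1))$. Given $M$, the density of $z'$ is therefore $O(J/\rho^3)$.

Finally, crossing speeds decrease along a free solution, whereas \eqref{gain} makes them increase with $M$. A given $z'$ can thus arise from only $O(1)$ values of $M$. Each value has probability $O(1/J)$, so the density of $z'$ is $O(\rho^{-3})$. \hfill$\blacksquare$

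\section{Proof of Theorem \ref{T3}}\label{App6}

We work with \eqref{scalar}, with $L$ replaced by $L/\beta$, and fix $\nu$ with $2\theta/3<\nu<1/2$. We construct a random disturbance for which the density of the state stays bounded in $L^2$ at a sequence of times tending to infinity. Such a density cannot concentrate at the origin.

A \emph{move} of length $\mu$ is a smooth $d$ supported in $(0,\mu)$ with $|\dot d|\le1/2$. During a move, the logarithm of $\frac12\dot y^2+\frac12k\alpha y^2+|y|-\dot d\,y$ has a bounded derivative, so the origin is neither reached nor left. The time--$\mu$ map $\Phi_d$ is thus a bijection of the punctured plane, and it multiplies area by $e^{-k\mu}$. The map $S\triangleq\Phi_0^{-1}\circ\Phi_d$ preserves area.

Let the state have probability density $f$, and write $\|\cdot\|$ for the $L^2$ norm. If a fair coin decides between the move and $d=0$, the new density $f^+$ satisfies
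\begin{equation}
\|f^+\|^2=e^{k\mu}\left(\|f\|^2-\tfrac14\|f\circ S-f\|^2\right). \label{coin}
\end{equation}
We show that, when $\|f\|$ is large, some small move prevents it from growing.

\subsection*{States Near the Origin:}
Let $\mathcal A_j\triangleq\{2^{-j-1}<\sz z\le2^{-j}\}$ and $m_j\triangleq\int_{\mathcal A_j}f^2$. Concatenate $q$ independent disturbances from Lemma \ref{L3}. For each of them, choose $\rho$ uniformly among the powers of $1.003$ in $[2^{-j-2},2^{q-j}]$. Pad the result with zero to a fixed length $\mu_j\le C_q2^{-(1-2\nu)j}$.

Let $z\in\mathcal A_j$. With probability bounded below in terms of $q$, each scale fits the current state and each event of Lemma \ref{L3} occurs. For large $j$, on this event $Sz$ lies in $\mathcal A_{j-q-1}\cup\dots\cup\mathcal A_j$, with conditional density at most $C(1+\delta_0/2)^{-3q}/|\mathcal A_j|$. Fix $q$ so that this is at most $1/(4(q+2)|\mathcal A_j|)$.

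Take the conditional expectation of $f(z)^2\le2f(Sz)^2+2|f(Sz)-f(z)|^2$ and integrate over $\mathcal A_j$. This gives
\begin{equation}
m_j\le\frac1{2(q+2)}\sum_{i=j-q-1}^{j}m_i+C_2\mathcal D_j \label{inner}
\end{equation}
where $\mathcal D_j$ is the supremum of $\|f\circ S-f\|^2$ over the possible moves of this type. Fix $j_0$ so large that \eqref{inner} holds for $j\ge j_0$ and $4kC_2\sum_{j\ge j_0}\mu_j\le1/8$.

These moves are small in $\mathcal H_\theta$. By Lemma \ref{L3}, a train of pulses $d_i$ at scale $\rho$ satisfies
\begin{equation}
\sum_i\|\dot d_i(\cdot+\delta)-\dot d_i\|^2\le C\frac{\rho}{J}\min\{1,\delta/\rho\}^2\le C\,(J^2\rho)\,\rho^{3\nu-2\theta}\,\delta^{2\theta}. \label{cost}
\end{equation}
Here $J^2\rho$ is the length of the train, and $3\nu>2\theta$. In a concatenation of pulses with disjoint supports, at most two pulses contribute to $\dot d(t+\delta)-\dot d(t)$ at any $t$. After increasing $j_0$, every concatenation of these moves and of pauses therefore satisfies \eqref{bounds} and \eqref{H} with an arbitrarily small constant.

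\subsection*{States Away from the Origin:}
Choose a small $\mu_*$ with $16k\mu_*\le1/8$. If a free solution has $|y|<\mu_*^2$ somewhere in the first third of $[0,\mu_*]$ and somewhere in the last third, then the mean value theorem and \eqref{scalar} give $\sz z\le C\mu_*$. For small $\mu_*$, each $z$ with $\sz z>2^{-j_0}$ therefore has $|y|\ge\mu_*^2$ throughout one of these two thirds.

On that third the dynamics are affine. Let $(\mathsf A,\mathsf B)$ be their linear part, and let $t'$ be the end of the third. A small $d$ supported there translates the state by $\mathsf A\int e^{\mathsf A(t'-s)}\mathsf Bd(s)\,ds$. The pair is controllable and $\det\mathsf A=k\alpha\ne0$, so two fixed smooth functions give independent translations.

Choose one of the two thirds at random, and apply these two functions with small independent uniform coefficients. The coefficients can be made so small that concatenations including these moves still satisfy \eqref{bounds} and \eqref{H}. For each $z$ with $\sz z>2^{-j_0}$, there is an event of probability at least $1/2$, conditionally on which $Sz$ has a uniformly bounded density. Let $\bar f(z)$ be the conditional mean of $f(Sz)$. Then $\bar f\le C$ because $\int f=1$, and $\int\bar f\le2$ because $S$ preserves area. It follows that
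\begin{equation}
\int_{\sz z>2^{-j_0}}f^2\le C_3+4\mathcal D_* \label{outer}
\end{equation}
where $\mathcal D_*$ is the supremum of $\|f\circ S-f\|^2$ over these moves.

\subsection*{The Disturbance:}
Start with a Gaussian density $f_0$. At time $t$ the density is bounded by $e^{kt}\sup f_0$. Hence there is a finite nondecreasing function $j_1(t)$ such that $\sum_{j>j_1(t)}m_j\le1$. At time $t$ we allow the moves of length $\mu_*$ and the moves of types $j_0\le j\le j_1(t)$.

If some allowed move has $\|f\circ S-f\|^2\ge4k\mu\|f\|^2$, we apply it with probability $1/2$, using a new independent coin. By \eqref{coin}, $\|f\|$ does not increase. Otherwise, adding \eqref{inner} and \eqref{outer} gives
\begin{equation*}
\|f\|^2\le C_3+1+\left(\tfrac12+\tfrac18+\tfrac18\right)\|f\|^2 .
\end{equation*}
In that case $\|f\|^2\le4(C_3+1)$, and we apply $d=0$ for one unit of time. We then repeat the step. Here $f$ is always the density averaged over all earlier coins, so the sequence of moves is deterministic.

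On bounded time intervals the lengths of the allowed moves are bounded below. The construction therefore defines a smooth admissible $d$ for all $t\ge0$, which we extend by zero to $t<0$. At the end of every step,
\begin{equation*}
\|f\|^2\le\max\{\|f_0\|^2,\ 4e^k(C_3+1)\}.
\end{equation*}
At these times, the Cauchy--Schwarz inequality shows that $\sz z\le\varepsilon$ has probability at most $C\varepsilon^{3/2}$. By Fatou's lemma, $z(t)\to0$ has probability zero. By Fubini's theorem, there is a sequence of coin outcomes for which $z(t)\not\to0$ from almost every initial state.

Finally, the linear part of \eqref{scalar} is stable and its other terms are bounded, so $\ddot y$ is bounded. Thus $y\to0$ would imply $z\to0$. Since $z(0)=(x(0),\tau_0)/\beta$, the theorem follows. \hfill$\blacksquare$

\end{document}
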